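# Continuous heterogeneity halves the Crowther criterion for Laplacian spectral volumes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral volume method reconstructs a flexible molecule by fitting $r$ volumes to projection images, each of which shows a known linear combination of them. We ask how many images this requires. By Crowther's criterion, one volume of angular bandlimit $L$ needs $L+1$ images, and $r$ discrete conformations need $r(L+1)$. We prove that under continuous heterogeneity the exact number is $\lceil r(L+2)/2\rceil$. This holds for every $r\ge2$, every connected analytic manifold of conformations, and almost all views and conformations. The saving occurs because common lines no longer carry repeated information. We also show that it survives noise. Take uniformly random views, and let $r$ be even or the eigenmap be at least two-dimensional. Then at the same threshold, all but an arbitrarily small fraction of the eigenvalues of the normal equations are bounded below independently of $L$.

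*Keywords*: cryo-EM, continuous heterogeneity, spectral volumes, Crowther criterion, common lines, sampling theory

## 1. Introduction

Electron cryomicroscopy (cryo-EM) records each copy of a molecule once, from a single direction. When the molecule is flexible, the images are projections of different objects, and a model is needed to tie them together.

Moscovich, Halevi, Andén and Singer [1] write the volume behind image $s$ as $\sum_{\ell=1}^r w_{s\ell}\alpha_\ell$. The weights $w_s\in\mathbb R^r$ are the coordinates of that image in a Laplacian eigenmap. The *spectral volumes* $\alpha_\ell$ are found by solving normal equations $K\alpha=b$. The analysis in [1] fixes the resolution and lets the number of images $n$ tend to infinity. It does not say when $K$ becomes invertible, that is, how many images determine $r$ spectral volumes at a given resolution.

### 1.1 Discrete heterogeneity

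For one volume, the answer goes back to Crowther, DeRosier and Klug [2]; see also [3]. A Fourier shell of angular bandlimit $L$ has $(L+1)^2$ unknowns, and an image supplies $2L+1$ numbers on it. Counting suggests that about $L/2$ images are enough. In fact $L+1$ are needed, however the views are chosen, because any two images agree on their common line. A mixture of $r$ fixed conformations splits into $r$ such problems and needs $r(L+1)$ images.

### 1.2 Continuous heterogeneity

The closest sampling results we know concern dynamic tomography in the plane [4, 5]. Iskender, Klasky and Bresler [5, Theorem 2] prove that a separable model with unconstrained generic weights has full column rank once $n\ge r(L+\frac12)$. This is again about $L$ images per volume. Within cryo-EM, related expansions appear in [6], and statistical questions are studied in [7, 8].

In algebraic geometry, Hartshorne and Hirschowitz [9] showed that general lines in projective space impose the expected number of conditions on polynomials. We borrow their idea of letting lines collide so that an extra condition appears at the crossing. Our critical count also matches the numerical invariants of Ulrich bundles on Veronese surfaces, whose existence is known [10, 11]. These results do not treat weights confined to an eigenmap, and they do not address conditioning.

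### 1.3 Our contribution

We show that the redundancy of common lines disappears completely when the weights vary continuously.

- The matrix $K$ has the largest rank that counting allows. It is invertible exactly when $n\ge r(L+2)/2$ (Theorem 1).
- For uniformly random views, its numerical rank agrees asymptotically with its exact rank (Theorem 2). Conformations need not be independent of views.
- For a freely rotating part, the same holds when $r$ grows with $L$ at any rate (Theorem 3).

**Remark 1.** One case is left open. For a fixed odd $r$ and a one-dimensional eigenmap, Theorem 1 is exact, but we only locate the stability threshold between $rL/2$ and $(r+1)L/2$.

**Remark 2.** As in the reconstruction step of [1], views and weights are given. Like Crowther's criterion, our results describe the limit set by sampling geometry. Very noisy data require many more images.

Section 2 sets up the model, and Section 3 introduces two tools. Section 4 states the theorems, and Section 5 applies them to the motions simulated in [1]. The longer proofs are in the appendix.

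## 2. Problem formulation

### 2.1 Forward model

We replace the voxel grid of [1] by spherical shells in Fourier space, as in [12]. The least-squares problem then decouples over shells. Corollary 1 below gives a version with no discretization.

Fix a shell and identify it with $S^2$. The Fourier transform of a real volume has an even real part and an odd imaginary part, so it is encoded by their sum. We take this sum to be a spherical polynomial of degree at most $L$. Such polynomials form the space $\mathcal H_L\oplus\mathcal H_{L-1}$, where $\mathcal H_j$ consists of the real homogeneous polynomials of degree $j$ in $k\in\mathbb R^3$. Write
$$D_j=\dim\mathcal H_j=\binom{j+2}{2},\qquad J=j+1,$$
with $D_j=0$ for $j<0$.

Let $u_s\in S^2$ be the viewing direction of image $s$, and let $\Gamma_s=S^2\cap u_s^\perp$. By the Fourier slice theorem, the image provides
$$y_s=\langle w_s,\alpha\rangle|_{\Gamma_s}+\text{noise},\qquad \alpha=(\alpha_1,\dots,\alpha_r).\tag{1}$$
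A radial contrast transfer function (CTF) is a scalar on the shell and can be absorbed into $w_s$.

The norms $\|\cdot\|$ on $S^2$ and $\|\cdot\|_\Gamma$ on a great circle are $L^2$ norms for the uniform probability measures. The restrictions of $\mathcal H_j$ to $\Gamma$ form a space $\mathcal T_j(\Gamma)$ of dimension $J$. By rotation invariance, the squares of an orthonormal basis sum to $D_j$ at every point for $\mathcal H_j$, and to $J$ for $\mathcal T_j(\Gamma)$.

### 2.2 Inverse problem

Define
$$A_j:\mathcal H_j^r\to\bigoplus_{s=1}^n\mathcal T_j(\Gamma_s),\qquad A_j\alpha=n^{-1/2}\big(\langle w_s,\alpha\rangle|_{\Gamma_s}\big)_s .$$
Even and odd functions are orthogonal, so the normal matrix on the shell is $K=A_L^*A_L\oplus A_{L-1}^*A_{L-1}$. The Frobenius norm of $A_j$ satisfies
$$\|A_j\|_F^2=\frac{D_j}{n}\sum_s|w_s|^2.\tag{2}$$
A vector $\alpha$ lies in $\ker A_j$ exactly when the linear form $\langle u_s,k\rangle$ divides $\langle w_s,\alpha(k)\rangle$ for every $s$.

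**Discrete case.** Suppose the weights take $r$ linearly independent values, with multiplicities $n_\ell$, and the circles are distinct. Divisibility gives
$$\dim\ker A_j=\sum_\ell D_{j-n_\ell}.\tag{3}$$
Thus $K$ is invertible exactly when every $n_\ell\ge L+1$.

**Continuous case.** We use the following model.

**Assumption 1.** The weights are $w_s=\phi(\theta_s)$, where $\Theta\subset\mathbb R^d$ is open and convex and $\phi:\Theta\to\mathbb R^r$ is real analytic with linearly independent components.

This covers the first $r$ Laplacian eigenfunctions of a rectangle. After composition with the exponential map, it also covers those of any closed connected analytic Riemannian manifold. We call $\phi$ *multidimensional* if $\phi,\partial_1\phi,\dots,\partial_d\phi$ span at least three dimensions at some point.

## 3. Methods

We first choose the conformations so that the problem splits into small blocks. Analyticity then carries the conclusion over to typical conformations.

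### 3.1 Specializing the weights

Say that $X\subset\mathbb R^r$ *specializes* to $Y\subset\mathbb R^r$ if any finitely many points $y_i\in Y$ can be approximated arbitrarily well by points $c_iGx_i$. Here $x_i\in X$, the scalars $c_i$ are nonzero, and $G$ is a common invertible matrix. This relation is transitive.

Neither the $c_i$ nor $G$ affect the rank of $A_j$, and rank is lower semicontinuous. So for given views, weights in $X$ achieve at least any rank achieved by weights in $Y$.

**Lemma 1.** *Let $r\ge2$ and let Assumption 1 hold. Split the coordinates of $\mathbb R^r$ into blocks of size two, together with one block of size three if $r$ is odd.*

*(a) If $r$ is even or $\phi$ is multidimensional, then $\phi(\Theta)$ specializes to the union of the coordinate subspaces of these blocks.*

*(b) Otherwise, the same holds with the three-dimensional subspace replaced by the cone $\{v:v_1v_2+v_2v_3+v_3v_1=0\}$ inside it.*

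### 3.2 Counting small singular values

Let $\operatorname{null}_\delta A$ be the number of eigenvalues of $A^*A$ below $\delta^2$. Equivalently, it is the least codimension of a subspace on which $\|A\alpha\|\ge\delta\|\alpha\|$. We use two rules.

**(N1)** $\operatorname{null}_{\delta/2}A'\le\operatorname{null}_\delta A+4\delta^{-2}\|A-A'\|_F^2$. Indeed, the last term bounds the number of singular values of $A-A'$ above $\delta/2$.

**(N2)** With the factor $n^{-1/2}$ held fixed, replacing or deleting one image raises $\operatorname{null}_\delta A_j$ by at most $J$. To see this, restrict to the subspace where the old image vanishes. Adding an image never raises it.

An analytic family of matrices has its maximal rank almost everywhere. The next lemma is a version of this fact whose constants do not depend on the dimension. Controlling small eigenvalues through a determinant is a familiar device [13], as is bounding a logarithm from below by subharmonicity [14].

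**Lemma 2.** *Let $U\subset\mathbb C$ be a bounded simply connected domain containing $[0,1]$. Let $A(t)$, $t\in U$, be a holomorphic family of matrices with $D$ columns and $\|A(t)\|_F^2\le bD$. Then for $\delta,\delta_*\in(0,1)$,*
$$\int_0^1\big(\operatorname{null}_\delta A(t)-\operatorname{null}_{\delta_*}A(0)\big)_+\,dt\le C_U\,D\,\frac{b+\log(1/\delta_*)}{\log(1/\delta)},$$
*where $C_U$ depends only on $U$.*

## 4. Theory

### 4.1 Warmup: two spectral volumes

Views are in *general position* if any three or fewer are linearly independent. The *node* $x_{st}$ is either of the two antipodal points of $\Gamma_s\cap\Gamma_t$, where the common line meets the shell.

For $m$ views in general position, the polynomial $\prod_{v\ne s,t}\langle u_v,k\rangle$ vanishes at every node except $x_{st}$. Since $D_{m-2}=\binom m2$, evaluation at the nodes is bijective on $\mathcal H_{m-2}$. This is Chung–Yao interpolation [15]. Multiplying by powers of a linear form that vanishes at no node gives:
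$$\text{evaluation at the nodes is injective on }\mathcal H_i\text{ for }i\le m-2,\text{ and surjective for }i\ge m-2.\tag{4}$$

Now take $r=2$, $n=j+2$, views in general position, and pairwise non-proportional weights. If $A_j\alpha=0$, then $\alpha(x_{st})\in\mathbb R^2$ is orthogonal to both $w_s$ and $w_t$, so it is zero. By (4), $\alpha=0$. Since $2D_j=nJ$, the map $A_j$ is bijective.

Hence a second spectral volume costs just one more image than the first.

### 4.2 The exact number of images

**Theorem 1** (Maximal rank). *Let $r\ge2$ and let Assumption 1 hold. For almost every $(u_s,\theta_s)_{s\le n}$, every $A_j$ is injective or surjective. Hence*
$$\dim\ker K=\sum_{j=L-1}^{L}(j+1)\Big(\frac{r(j+2)}2-n\Big)_+,$$
*and $K$ is invertible if and only if $n\ge r(L+2)/2$.*

*If $r$ is even or $\phi$ is multidimensional, the same holds for every set of views in general position and almost every $(\theta_s)_{s\le n}$.*

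No choice of weights or views can do better, since with fewer images $A_L$ has more columns than rows.

**Corollary 1.** *Let the spectral volumes be arbitrary integrable functions of compact support on $\mathbb R^3$. For almost all views and conformations in Theorem 1, the clean projections determine all moments of order $j$ of all $r$ volumes if and only if $n\ge r(j+2)/2$.*

*Proof.* The moments of order $j$ are encoded by the degree-$j$ Taylor term of the Fourier transform. If all projections vanish, this term lies in the complexified kernel of $A_j$. Conversely, take $0\ne Q\in\ker A_j$ and a smooth bump function $\psi$ with $\int\psi=1$. Then $Q(\nabla)\psi$ produces zero images and has a nonzero moment of order $j$. ∎

### 4.3 Stability

Exact rank can mislead in tomography. Views confined to a tiny cap also give an invertible $K$, although most frequencies are then recovered only by extrapolation. We now show that, for uniform views, the factor of two is of a different nature.

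**Assumption 2.** The pairs $(u_s,\theta_s)$ are i.i.d. with a joint density on $S^2\times\Theta$, and $u_s$ is uniformly distributed.

Let $\rho_L(\delta)$ be the expected fraction of the $r(L+1)^2$ eigenvalues of $K$ that lie below $\delta$.

**Theorem 2** (Numerical rank). *Fix $r\ge2$, let Assumptions 1 and 2 hold, and let $n/L\to\gamma\in(0,\infty)$. Suppose that $r$ is even, or $\phi$ is multidimensional, or $|2\gamma-r|\ge1$. Then*
$$\lim_{\delta\downarrow0}\,\liminf_{L\to\infty}\rho_L(\delta)=\lim_{\delta\downarrow0}\,\limsup_{L\to\infty}\rho_L(\delta)=\Big(1-\frac{2\gamma}{r}\Big)_+.\tag{5}$$

The result extends to estimated eigenvectors and to CTFs.

**Corollary 2.** *Theorem 2 remains true for weights $h_s\tilde w_s$, provided that $\frac1n\sum_s|\tilde w_s-\phi(\theta_s)|^2\to0$ in probability and $\sup_{L,s}\Pr[|h_s|<\eta]\to0$ as $\eta\to0$.*

*Proof.* By (2) and (N1), we may replace $\phi(\theta_s)$ by $\tilde w_s$. By (N2), discarding the images with $|h_s|<\eta$ costs an arbitrarily small expected fraction of the dimension. On the remaining images, the factors $h_s$ shrink the singular values by a factor of at worst $\eta$. The lower bound in (5) holds for any weights, by counting rows. ∎

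The first condition follows from uniform convergence of the rescaled graph eigenvectors to $\phi$, which is the type of hypothesis made in [1, Assumption 3].

**Corollary 3.** *In the setting of Theorem 2, let $\alpha$ be a standard Gaussian vector. Let the noise in (1) be white Gaussian with variance $L/\tau$ per coordinate. Let $\alpha$, the noise and the pairs $(u_s,\theta_s)$ be independent. As $L\to\infty$ and then $\tau\to\infty$, the upper and lower limits of the optimal relative mean squared error both tend to $(1-2\gamma/r)_+$.*

*Proof.* The error is the expected normalized trace of the posterior covariance $(I+\tau nK/L)^{-1}$. It is at least the fraction of zero eigenvalues and at most $\rho_L(\delta)+(1+\tau n\delta/L)^{-1}$. ∎

A clean image has mean energy about $|w_s|^2L/2$ per coordinate, so $\tau$ is proportional to the signal-to-noise ratio of one image. At $\gamma=r/2$, any desired accuracy is therefore reached at a signal-to-noise ratio that does not grow with $L$. For $r$ discrete classes, (3) and convexity give a limiting error of at least $(1-\gamma/r)_+^2$. At $\gamma=r/2$, a quarter of the signal is then lost even without noise.

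Higher resolution calls for more spectral volumes. For a rotation we can let $r$ grow.

**Theorem 3** (Growing $r$). *Let $r=2m+1$ and*
$$\phi(\theta)=(1,\sqrt2\cos\theta,\sqrt2\sin\theta,\dots,\sqrt2\cos m\theta,\sqrt2\sin m\theta).$$
*Let all angles $\theta_s$ and views $u_s$ be independent and uniform. If $r=r(L)\to\infty$ and $n/(rL)\to\beta\in(0,\infty)$, then both limits in (5) equal $(1-2\beta)_+$.*

## 5. Results for the model motions

### 5.1 Ion channel

The simulations in [1] use a grid of side $108$. For a particle that fills the box, the Nyquist shell has $L\approx108\pi/2\approx170$. Equation (3) and Theorem 1 give the following counts.

| | Discrete classes | Spectral volumes |
|---|---|---|
| Images needed for $r=2$ | 342 | 172 |
| Images needed for $r=15$ | 2565 | 1290 |
| Largest $r$ for $n=10^4$ | 58 | 116 |

The stretching motion in [1] is modeled by a square, whose eigenfunctions begin with $1,\cos\theta^{(1)},\cos\theta^{(2)}$. This eigenmap is multidimensional for $r\ge3$. With continuously distributed displacements, Theorem 2 therefore applies for all $r\ge2$ and all $\gamma$. The spinning channel and the 3D clock have the eigenfunctions of Theorem 3.

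### 5.2 Conical tilt

For odd $r$ and a one-dimensional eigenmap, general position of the views is not sufficient. Take $\phi$ as in Theorem 3, and distinct views on a circular cone.

After linear changes of coordinates and rescaling, we have $w_s=(1,t_s,\dots,t_s^{2m})$ and $\langle u_s,k\rangle=k_1-z_sk_2+z_s^2k_3$. If $n<(m+1)(L+1)$, some nonzero polynomial $f(t,z)$ of bidegree at most $(m,L)$ vanishes at every $(t_s,z_s)$.

The product $f(t,z)f(t,z')$ is symmetric in $z$ and $z'$. It is therefore a form of degree $L$ in $k=(zz',z+z',1)$, with degree at most $2m$ in $t$. For $t=t_s$ it vanishes on $u_s^\perp$, so its coefficients in $t$ form a nonzero element of $\ker A_L$.

Conical tilt thus needs at least $(r+1)(L+1)/2$ images. Any proof that the stability threshold in Remark 1 equals $rL/2$ must distinguish uniform views from these.

## 6. Conclusion

Reconstructing $r$ spectral volumes takes about half as many images as reconstructing $r$ separate volumes. Two images of different conformations measure different things along their common line, and Theorem 1 shows that no other redundancy takes the place of this one. Theorems 2 and 3 show that the extra information can be recovered stably.

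Besides the case in Remark 1, two questions remain. Our bounds control all but a small fraction of the spectrum, so they do not bound the condition number of $K$. We also do not know the stability threshold under preferred orientation.

## Appendix A. Proofs

### Proof of Lemma 1

Suppose that $\phi(\theta_0)$ and $m$ directional derivatives $\partial_{v_i}\phi(\theta_0)$ are linearly independent. This can always be arranged with $m=1$. Otherwise $\phi$ would have constant direction on an open set, and by analyticity its components would be dependent. If $\phi$ is multidimensional, it can be arranged with $m=2$.

Use these as the first $m+1$ basis vectors, and let $\tilde\phi$ denote the remaining components of $\phi$. Put $G=\operatorname{diag}(1,\eta^{-2}I_m,\eta^{-3}I_{r-m-1})$. As $\eta\to0$,
$$G\phi\Big(\theta_0+\eta^2\sum_i a_iv_i\Big)\to(1,a,0),\qquad \eta^3G\phi(\theta)\to(0,0,\tilde\phi(\theta)).$$
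Multiples of the vectors $(1,a)$ are dense in $\mathbb R^{m+1}$. So $\phi(\Theta)$ specializes to $(\mathbb R^{m+1}\oplus0)\cup(0\oplus\tilde\phi(\Theta))$. The map $\tilde\phi$ again satisfies Assumption 1, so we may repeat the step within its block. This proves (a), starting with $m=2$ when $r$ is odd.

For (b), repeat with $m=1$ until three components remain. Choose three points of $\Theta$ where their values are independent, and a polynomial path in $\Theta$ passing close to these points. Along the path we obtain an analytic curve $\psi$ in $\mathbb R^3$ with independent components. Its Wronskian is therefore nonzero at some interior point $t_0$. In the basis $\psi(t_0),\psi'(t_0),\psi''(t_0)/2$,
$$\operatorname{diag}(1,\eta^{-1},\eta^{-2})\,\psi(t_0+\eta a)\to(1,a,a^2).$$
Multiples of these vectors are dense in a nondegenerate quadric cone, which is linearly equivalent to the stated one. ∎

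### Proof of Theorem 1

The matrix $A_j^*A_j$ is analytic on the connected manifold $(S^2\times\Theta)^n$. It therefore suffices to find, for each $j$ and $n$, one example of maximal rank. For the last assertion, the example must use the prescribed views.

Deleting images preserves surjectivity, and adding images preserves injectivity. Views in general position can always be extended. So we may assume that $n$ is the floor or the ceiling of $r(j+2)/2$.

By Section 3.1, we may take the weights from the set in Lemma 1. Then $A_j$ is a direct sum over the blocks. Give each block of size two $j+2$ images, which makes its summand bijective by Section 4.1. It remains to treat $r=3$.

*Step 1: colliding weights.* Split the images into groups $I_1,I_2,I_3$ whose sizes $p_\ell$ differ by at most one. Indices are taken modulo 3. By the choice of $n$, either
$$p_\ell+p_{\ell+1}\ge j+2\ \text{ for all }\ell,\qquad\text{or}\qquad p_\ell+p_{\ell+1}\le j+2\ \text{ for all }\ell.\tag{6}$$
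Choose distinct numbers $a_s$, and for $s\in I_\ell$ put
$$w_s=e_\ell+\eta a_se_{\ell+1}-\lambda\frac{\eta a_s}{1+\eta a_s}e_{\ell-1}.$$
Take $\lambda=0$ in case (a) of Lemma 1. Take $\lambda=1$ in case (b), so that $w_s$ lies on the cone.

Assume the views within each group are in general position. If $\alpha\in\ker A_j$, then $\langle(w_s-w_t)/\eta,\alpha(x_{st})\rangle=0$. Hence any limit of kernel elements as $\eta\to0$ satisfies
$$\alpha_\ell|_{\Gamma_s}=0\quad(s\in I_\ell),\qquad(\alpha_{\ell+1}-\lambda\alpha_{\ell-1})(x_{st})=0\quad(s\ne t\in I_\ell).$$
The first condition says that $\alpha_\ell=\Pi_\ell g_\ell$, where $\Pi_\ell=\prod_{s\in I_\ell}\langle u_s,k\rangle$ and $g_\ell\in\mathcal H_{j-p_\ell}$. The second says that $g$ lies in the kernel of
$$B:\ g\mapsto\big((\Pi_{\ell+1}g_{\ell+1}-\lambda\Pi_{\ell-1}g_{\ell-1})(x_{st})\big)_{\ell,\ \{s,t\}\subset I_\ell}.$$
By compactness of the Grassmannian, $\dim\ker A_j\le\dim\ker B$ for small $\eta\ne0$.

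The identity $D_{j-p}-\binom p2=D_j-pJ$ holds for $p\le j+2$. It shows that the number of columns minus the number of rows is the same for $B$ and $A_j$. So it suffices to show that $B$ has maximal rank.

*Step 2: the case $\lambda=0$.* For views in general position, $\Pi_{\ell+1}$ vanishes at no node of $I_\ell$. Up to nonzero row factors, $B$ is then the direct sum of the evaluations of $\mathcal H_{j-p_{\ell+1}}$ at the nodes of $I_\ell$. By (4) and (6), these are all injective or all surjective.

*Step 3: the case $\lambda=1$.* Here we may choose the views. For $s\in I_\ell$, take, up to normalization,
$$\langle u_s,k\rangle=k_{\ell-1}+\zeta(a_sk_{\ell+1}+\xi a_s^2k_\ell),\qquad\zeta,\xi\ne0.$$
Each group is in general position, by the Vandermonde determinant. In the chart $k_\ell=1$, its nodes are
$$(k_{\ell+1},k_{\ell-1})=\xi\,(-a_s-a_t,\ \zeta a_sa_t).$$
By (4), we may replace the values at these nodes by their interpolating polynomial of degree at most $p_\ell-2$. This does not change the rank of $B$.

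Let $\xi\to0$ with $\zeta$ fixed. The nodes form a shrinking copy of a fixed unisolvent set, so the interpolant tends to the Taylor polynomial of degree $p_\ell-2$ at the origin of the chart.

Now let $\zeta\to0$. Then $\Pi_{\ell+1}\to k_\ell^{p_{\ell+1}}=1$ and $\Pi_{\ell-1}\to k_{\ell+1}^{p_{\ell-1}}$. Since $p_{\ell-1}\ge p_\ell-1$, the term containing $\Pi_{\ell-1}$ contributes nothing to the Taylor polynomial. The limiting map truncates each $g_{\ell+1}$ from degree $j-p_{\ell+1}$ to degree $p_\ell-2$. It has maximal rank by (6). By semicontinuity, so does $B$ for suitable $\zeta$ and $\xi$. ∎

### Proof of Lemma 2

First let $F$ be holomorphic on $U$, with $|F|\le1$ and $F(0)\ne0$. We claim that
$$\int_0^1-\log|F(t)|\,dt\le-C_U\log|F(0)|.\tag{7}$$
By Blaschke factorization, $-\log|F|=h+\sum_zg(\cdot,z)$. Here $h\ge0$ is harmonic, $g$ is the Green function of $U$, and $z$ runs over the zeros of $F$. Fix a compact neighborhood of $[0,1]$ in $U$. Harnack's inequality gives the required bound for $h$ and for each zero outside this neighborhood. For zeros inside it, $\int_0^1g(t,z)\,dt$ is uniformly bounded above, while $g(0,z)$ is bounded below by a positive constant. Summing proves (7).

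Let $V$ be spanned by the right singular vectors of $A(0)$ with singular value at least $\delta_*$. Let $S(t)$ be the restriction of $A(t)$ to $V$ followed by orthogonal projection onto $A(0)V$, written in orthonormal bases. Put $F=e^{-bD}\det S$.

Since $\log\sigma\le\sigma^2$, we have $|F|\le1$. Also $-\log|F(0)|\le D(b+\log(1/\delta_*))$. If $S(t)$ has $\nu(t)$ singular values below $\delta$, the same estimate applied to the other singular values gives
$$\nu(t)\log(1/\delta)\le-\log|F(t)|.$$
Finally, $\operatorname{null}_\delta A(t)\le\operatorname{null}_{\delta_*}A(0)+\nu(t)$. The lemma follows from (7). ∎

### Two sampling lemmas

The first lemma concerns random Vandermonde matrices, whose limiting moments were studied in [16].

**Lemma 3.** *For each $\epsilon>0$ there is a constant $C$ with the following property for all large $j$. If $x_1,\dots,x_J$ are independent and uniform on a great circle $\Gamma$, then*
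$$\|f\|_\Gamma^2\le\frac CJ\sum_if(x_i)^2$$
*on a subspace of $\mathcal T_j(\Gamma)$ of expected codimension at most $\epsilon J$.*

*Proof.* Parametrize $\Gamma$ by an angle $x$ and put $z=e^{2\mathrm ix}$. The functions $e^{-\mathrm ijx}z^a$, $0\le a\le j$, are an orthonormal basis of the complexified space. So for any $J$ points, the form $J^{-1}\sum_if(x_i)^2$ has trace $J$ and determinant
$$\Delta=J^{-J}\prod_{i\ne i'}|z_i-z_{i'}|.$$

Fix an integer $R\le J$. Cut the $z$-circle into arcs of probability $R_a/J$, with integers $R\le R_a\le2R$. Extend the sample to an infinite i.i.d. sequence, and keep the first $R_a$ points in arc $a$. By the variance of the binomial distribution, the expected number of kept points outside the original sample is at most $\sum_a\sqrt{R_a}\le J/\sqrt R$.

The kept points are independent, and each is uniform on its arc. Their laws $\mu_i$ sum to $J$ times the uniform law, whose logarithmic energy is zero. Hence
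$$\mathbb E\sum_{i\ne i'}\log|z_i-z_{i'}|=-\sum_i\iint\log|z-z'|\,d\mu_i(z)\,d\mu_i(z')\ge J\log\frac{J}{4\pi R}.$$
Thus $\mathbb E\log\Delta\ge-J\log(4\pi R)$ for the kept points. By the trace identity, at most $(J-\log\Delta)/\log C$ eigenvalues of their form lie below $1/C$.

Remove the corresponding eigenvectors, and require $f$ to vanish at the kept points outside the original sample. The stated inequality holds on the resulting subspace, whose expected codimension is at most
$$\frac{J}{\sqrt R}+J\,\frac{1+\log(4\pi R)}{\log C}.$$
Choose $R$ and then $C$ large. ∎

A reverse inequality holds for any $m$ points of $\Gamma$. The form $J^{-1}\sum_i f(x_i)^2$ has trace $m$, so
$$\frac1J\sum_{i\le m}f(x_i)^2\le\frac{m}{\epsilon J}\|f\|_\Gamma^2\quad\text{on a subspace of codimension at most }\epsilon J.\tag{8}$$

For random nonnegative quadratic forms on $\mathcal H_j$, write $Q\preceq Q'$ if the following holds. For every $\epsilon>0$ there is a constant $C$ such that, for all large $j$, $Q\le CQ'$ on a subspace of expected codimension at most $\epsilon j^2$. This relation is transitive and additive. Summing Lemma 3 over $O(j)$ circles yields a relation of this kind, and so does summing (8) with $m=O(j)$.

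From now on, put $p=\lceil(j+2)/2\rceil$.

**Lemma 4.** *Let $I$ and $I'$ be disjoint sets of $p$ indices, with independent uniform views. Then on $\mathcal H_j$,*
$$\|f\|^2\preceq\frac1J\sum_{t\in I'}\|f\|_{\Gamma_t}^2+\frac1{J^2}\sum_{s\ne t\in I}f(x_{st})^2.$$

*Proof.* Let $\Lambda_1,\dots,\Lambda_J$ be equally spaced great circles through the poles. On each parallel, $f^2$ is a trigonometric polynomial of degree less than $2J$. Its mean therefore equals its mean over the $2J$ points where these circles meet the parallel. Integrating over latitude gives $\|f\|^2\le\frac{\pi}{2J}\sum_a\|f\|_{\Lambda_a}^2$.

The circles $\Gamma_s$ cross each $\Lambda_a$ at independent uniform antipodal pairs. Apply Lemma 3 on each $\Lambda_a$, and then (8) on each $\Gamma_s$:
$$\|f\|^2\preceq\frac1{J^2}\sum_a\sum_{s\in I\cup I'}f(\Lambda_a\cap\Gamma_s)^2\preceq\frac1J\sum_{s\in I\cup I'}\|f\|_{\Gamma_s}^2.$$

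It remains to bound the terms with $s\in I$. Given $u_s$, the other $2p-1\ge J$ circles cross $\Gamma_s$ at independent uniform antipodal pairs. By Lemma 3,
$$\frac1J\sum_{s\in I}\|f\|_{\Gamma_s}^2\preceq\frac1{J^2}\sum_{s\ne t\in I}f(x_{st})^2+\frac1{J^2}\sum_{t\in I'}\sum_{s\in I}f(x_{st})^2.$$
Bound the last sum by applying (8) on each $\Gamma_t$ with $t\in I'$. ∎

### Proof of Theorem 2

The lower bound in (5) follows from $\operatorname{rank}K\le n(2L+1)$.

For the upper bound, first suppose that $r$ is even or $\phi$ is multidimensional. We prove the following statement for $n=rp$ images:
$$\text{for every }\epsilon>0\text{ there is }\delta>0\text{ such that }\mathbb E\operatorname{null}_\delta A_j\le\epsilon j^2\text{ for all large }j.\tag{9}$$
Constants in $O(\cdot)$ below depend only on $r$. The parameters $M$, $\eta$, $\kappa$ and all thresholds $\delta$ are independent of $j$.

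*Step 1: block weights.* Split the images into groups $I_1,\dots,I_r$ of size $p$. Let $\ell^+\ne\ell$ be the cyclic successor of $\ell$ within its block in Lemma 1. Assign labels $a_s\in\{1,\dots,M\}$ cyclically within each group. Take $M$ so large that at most $\epsilon j^2$ pairs within groups share a label.

For $s\in I_\ell$, put $w_s^\eta=e_\ell+\eta a_se_{\ell^+}$, and let $A^\eta$ be $A_j$ with these weights. Append the node values to obtain
$$B^\eta\alpha=\Big(A^\eta\alpha,\ \big(J^{-1}\alpha_{\ell^+}(x_{st})\big)_{\ell,\ s\ne t\in I_\ell}\Big).$$
Apply Lemma 4 to each $f=\alpha_{\ell^+}$, with $I=I_\ell$ and $I'=I_{\ell^+}$. This gives $\mathbb E\operatorname{null}_{\delta_1}B^0\le\epsilon j^2$ for some $\delta_1>0$. By (2) and (N1), we can fix $\eta>0$ so small that $\mathbb E\operatorname{null}_{\delta_1/2}B^\eta\le2\epsilon j^2$.

The appended values are controlled by the images. If $s,t\in I_\ell$ and $a_s\ne a_t$, then
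$$\alpha_{\ell^+}(x_{st})^2\le2\eta^{-2}\big(\langle w_s^\eta,\alpha(x_{st})\rangle^2+\langle w_t^\eta,\alpha(x_{st})\rangle^2\big).$$
For the remaining pairs, impose $\alpha_{\ell^+}(x_{st})=0$. Summing and applying (8) to each image shows that $\|B^\eta\alpha\|\le C\|A^\eta\alpha\|$ on a subspace of codimension $O(\epsilon j^2)$, with $C$ independent of $j$. Hence $\mathbb E\operatorname{null}_{\delta_2}A^\eta=O(\epsilon j^2)$ for some $\delta_2>0$.

*Step 2: weights on the eigenmap.* The weights $w_s^\eta$ belong to a fixed list of at most $rM$ vectors. By Lemma 1(a), they can be approximated as closely as we wish by vectors $c_sG\phi(\theta_s^*)$. The pairs $(c_s,\theta_s^*)$ are deterministic and belong to a finite list independent of $j$.

By (2) and (N1), a sufficiently close approximation costs at most $\epsilon j^2$. Removing $G$ and the $c_s$ changes the threshold by a fixed factor. So for the weights $\phi(\theta_s^*)$, there is $\delta_*\in(0,1)$ with $\mathbb E\operatorname{null}_{\delta_*}A_j=O(\epsilon j^2)$.

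*Step 3: random conformations.* Choose a compact convex set $\Theta_0\subset\Theta$ that contains every $\theta_s^*$ and has $\Pr[\theta_s\notin\Theta_0]\le\epsilon$. Put
$$\theta_s(t)=\begin{cases}(1-t)\theta_s^*+t\theta_s,&\theta_s\in\Theta_0,\\ \theta_s^*,&\text{otherwise.}\end{cases}$$
Let $A(t)$ be $A_j$ with weights $\phi(\theta_s(t))$. The map $\phi$ has a bounded holomorphic extension to a complex neighborhood of $\Theta_0$. By (2), Lemma 2 applies with $D=rD_j$, and with $U$ and $b$ independent of $j$ and of the sample.

Dilations act continuously on $L^1$, and the $\theta_s^*$ take finitely many values. So there is $\kappa>0$ such that, for $t\in[1-\kappa,1]$ and every $s$, the laws of $(u_s,\theta_s(t))$ and $(u_s,\theta_s)$ are within $2\epsilon$ in total variation.

Choose $\delta$ so small that the right side of Lemma 2 is at most $\kappa\epsilon j^2$. Taking expectations, we find a deterministic $t\in[1-\kappa,1]$, possibly depending on $j$, with $\mathbb E\operatorname{null}_\delta A(t)=O(\epsilon j^2)$.

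The pairs $(u_s,\theta_s(t))$ are independent over $s$. We can therefore couple them with a sample from Assumption 2 so that at most $2\epsilon n$ images differ in expectation. Rule (N2) now proves (9), after rescaling $\epsilon$.

*Step 4: other values of $n$.* Compare the first $n$ and the first $rp$ images of one i.i.d. sequence. Their normalizations differ by a bounded factor. By (9) and (N2), for some $\delta'>0$,
$$\mathbb E\operatorname{null}_{\delta'}A_j\le\epsilon j^2+(rp-n)_+J.\tag{10}$$
Sum over $j=L-1,L$ and divide by $r(L+1)^2$ to obtain (5).

*Step 5: odd $r$ with $|2\gamma-r|\ge1$.* If $2\gamma\ge r+1$, append to $\phi$ a polynomial that is independent of its components, and apply the even case. Restricting to $\alpha_{r+1}=0$ does not increase $\operatorname{null}_\delta$.

If $2\gamma\le r-1$, apply the even case to the first $r-1$ components. Restoring $\alpha_r$ adds at most $D_j$ to $\operatorname{null}_\delta$. The expected total is at most $(r/2-\gamma+\epsilon+o(1))j^2$, as required. ∎

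### Proof of Theorem 3

Constants in $O(\cdot)$ are now absolute, and all thresholds are independent of $r$ and $j$. Put $q=m+1$ and $\vartheta_i=2\pi i/q$ for $0\le i<q$. Write
$$F(\theta)=\langle\phi(\theta),\alpha\rangle=\sum_{|\ell|\le m}c_\ell e^{\mathrm i\ell\theta},$$
so that $\|\alpha\|^2=\sum_\ell\|c_\ell\|^2$. Set $c_{-q}=0$. For $0\le\ell<q$, the discrete Fourier coefficients of $F(\vartheta_i)$ and $F'(\vartheta_i)/(\mathrm iq)$ are
$$S_\ell=c_\ell+c_{\ell-q},\qquad T_\ell=\frac\ell qS_\ell-c_{\ell-q}.$$
Both $\|c_\ell\|$ and $\|c_{\ell-q}\|$ are at most $\|S_\ell\|+\|T_\ell\|$. By Parseval's identity,
$$\|\alpha\|^2\le\frac4q\sum_i\big(\|F(\vartheta_i)\|^2+q^{-2}\|F'(\vartheta_i)\|^2\big).\tag{11}$$

Take $n_0=2pq$ images with independent uniform views, in $q$ groups of size $2p$. Let the $a_s$ be uniform on $(0,1)$, independent of each other and of the views. For $0<\eta<1$, give image $s$ in group $i$ the weight
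$$\phi(\vartheta_i)+\frac{2\pi\eta a_s}{q}\phi'(\vartheta_i).$$
Group $i$ then observes the two volumes $F(\vartheta_i)$ and $2\pi\eta F'(\vartheta_i)/q$ with weights $(1,a_s)$. Apply (9) with $r=2$ to each group, and let $\delta_1$ be the resulting threshold, which does not depend on $\eta$. By (11),
$$\mathbb E\operatorname{null}_{\delta_1\eta/2}A_j\le\epsilon qj^2.$$

These weights differ from $\phi(\vartheta_i+2\pi\eta a_s/q)$ by $O(\eta^2\sqrt r)$. By (2) and (N1), passing to the latter weights halves the threshold and costs $O(\eta^2\delta_1^{-2}rj^2)$. Fix $\eta$ so that this cost is at most $\epsilon rj^2$.

Now let
$$\theta_s(t)=\vartheta_i+\frac{2\pi a_s}{q}\big(\eta+t(1-\eta)\big).$$
For complex $|t|<2$, we have $|\operatorname{Im}\theta_s(t)|\le4\pi/q$, and hence $|\phi(\theta_s(t))|^2=O(r)$. So Lemma 2 applies with $D=rD_j$ and absolute $U$ and $b$. For $t\in[1-\epsilon,1]$, the law of $\theta_s(t)$ is within $\epsilon$ in total variation of the uniform law on the arc $[\vartheta_i,\vartheta_i+2\pi/q]$. Averaging over $t$ and coupling as in Step 3 gives
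$$\mathbb E\operatorname{null}_\delta A_j=O(\epsilon rj^2)$$
for a design with $2p$ independent uniform angles in each arc.

Such a design is obtained from an infinite i.i.d. sequence by keeping the first $2p$ images in each arc. The expected number of kept images beyond the first $n_0$ is at most $q\sqrt{2p}=o(n_0)$. By (N2), the same bound holds for $n_0$ i.i.d. images.

Finally, $n_0\sim rj/2$, because $r\to\infty$. The comparison used for (10) gives
$$\mathbb E\operatorname{null}_{\delta'}A_j\le O(\epsilon rj^2)+(n_0-n)_+J.$$
Summing over $j=L-1,L$ gives the upper bound $(1-2\beta)_+$. Counting rows gives the matching lower bound. ∎
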